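# A short proof that the Guaranteed Error Machine has a universal error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract** The Guaranteed Error Machine (GEM) of Campi (2010) is a classifier that is allowed to abstain. Campi proved that the probability of error of its ideal version has the same Beta distribution for all labeling functions and all instance distributions with a density, and that this distribution bounds the error of the version used in practice. We give a short, self-contained proof of the full theorem. Its main point is that universality can be established first, without finding the distribution. One may then take all labels equal, in which case the error region is a nearest-neighbor ball and the formula is immediate. The proof needs no Helly theorem, no theory of compression maps, no counting of subsets and no Beta integral.

**Keywords** Computational learning theory · Guaranteed Error Machine · Distribution-free statistics · General position · Order statistics

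## 1 Introduction

### 1.1 Preliminaries and notations

Instances $x_1,x_2,\ldots$ are drawn independently from a probability $\mu$ on $\mathbb R^d$. They carry labels $y_i=y(x_i)$, where $y:\mathbb R^d\to\{0,1\}$ is measurable. A learning algorithm turns the first $N$ examples $(x_i,y_i)$ into a classifier $\hat y_N:\mathbb R^d\to\{0,1,\textit{unknown}\}$. Abstaining is not an error, so the *probability of error* is

$$PE(\hat y_N)=\mu\{x:\hat y_N(x)=1-y(x)\}.$$

This quantity is random, because the examples are. Its distribution is called *universal* if it is the same for all the pairs $(\mu,y(\cdot))$ under consideration.

### 1.2 The idea of the proof

The ideal GEM algorithm solves a sequence of convex problems and records in a set $Q$ the indexes of $k$ examples, where $k$ is chosen by the user. Suppose that it is run a second time, with some test examples appended to the training examples. We prove two facts.

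1. The set $Q$ of the second run is a uniformly random set of $k$ indexes.
2. The classifier of the first run makes no test error exactly when this set contains no test index.

The chance of making no test error is therefore universal, whatever the number of test examples. This forces the distribution of $PE(\hat y_N)$ to be universal too.

It remains to look at one learning problem of our choice, and we take $y\equiv0$. The error region is then the ball around $x_1$ that reaches its $k$-th nearest neighbor. This ball has mass at most $z$ precisely when at least $k$ of the other instances fall in the concentric ball of mass $z$.

### 1.3 Bibliographical notes

The algorithms and Theorem 1 are due to Campi (2010). His proof already interprets moments through additional examples and exploits their symmetry, and we keep this device. Related moment arguments appear in (Campi and Garatti 2008; Margellos et al. 2014). Variants of GEM are studied in (Carè et al. 2018; Campi and Garatti 2023).

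The closest later work, and the shortest treatment of the probabilistic part that we know, is Calafiore (2026). It derives a Beta law for abstract rules that select a fixed number of examples and satisfy two axioms, *boundary equivalence* and *projectivity*. Our Lemma 2 proves the first of these for GEM, and the identity (2) below is a step in the proof of his Theorem 4.1. Section 3 compares the arguments.

The remaining ideas also have precedents. For nondegenerate optimization problems with bases of fixed size, the fact that counts of violated constraints do not depend on the problem goes back to (Clarkson 1993; Gärtner and Welzl 2001). The latter paper uses the selection of the smallest numbers in a set as a model problem. General position of random points with respect to polynomial surfaces is classical, see (Cover 1965). Sequences of convex problems are compared stage by stage in, e.g., (Romao et al. 2020). Our last step is the order-statistics argument of Wilks (1941).

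What we contribute is the resulting proof for GEM. In particular, general position can replace Helly's theorem, and constant labels make GEM its own model problem. No result of the papers above is used.

## 2 The GEM algorithm

We restate the algorithms of Campi (2010), writing his three optimization problems in one notation. Given a *base* instance $x_B$ and a pair $\theta=(A,b)$, let

$$q_\theta(x)=(x-x_B)^TA(x-x_B)+b^T(x-x_B).$$

The pair ranges over one of three families. Each is a convex cone, and $D$ is the dimension of its linear span.

| Family | $A$ | $b$ | $D$ |
|---|---|---|---|
| (a) | symmetric, $A\succeq0$ | free | $d(d+1)/2+d$ |
| (b) | $aI$, $a\ge0$ | free | $d+1$ |
| (c) | $aI$, $a\ge0$ | $0$ | $1$ |

Pairs are ranked by a list of convex criteria: first $\mathrm{Trace}(A)$, then $\|b\|$, then the entries of $A$ and $b$ in a fixed order. Of two pairs, the *better* one has the smaller value at the first criterion on which they differ. An integer $k$ with $1\le k\le N-1$ is fixed in advance.

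**THE REAL GEM ALGORITHM**

0. Start with $x_B=x_1$, $j=1$, $P=\{2,\ldots,N\}$ and $Q=\emptyset$.
1. Select the first of the families (a), (b), (c) for which $|Q|+D\le k$.
2. Find the best $\theta$ in this family such that $q_\theta(x_i)\ge1$ for every $i\in P$ with $y_i\ne y(x_B)$.
3. Give the region $\mathcal R_j=\{q_\theta<1\}$ the label $\ell_j=y(x_B)$, and delete from $P$ the indexes of the instances it contains. If $P$ is now empty, go to point 4. Otherwise add to $Q$ the indexes of the *active* instances, those on the boundary $\{q_\theta=1\}$. If $|Q|<k$, take the active instance farthest from $x_B$ as the new base, increase $j$ by one and return to point 1.
4. Let $\hat y_N(x)$ be the label of the first region that contains $x$, or *unknown* if there is none.

We call the $j$-th pass through points 1–3 *stage $j$*.[^1]

**THE IDEAL GEM ALGORITHM**

Run the real algorithm. If it ends with $P$ empty, select among the $x_i$, $i\in\{2,\ldots,N\}\setminus Q$, the $k-|Q|$ instances nearest to $x_1$. Let $\mathcal B$ be the open ball centered at $x_1$ with the farthest of them on its boundary. Add their indexes to $Q$, and change $\hat y_N(x)$ to the wrong label $1-y(x)$ on $\mathcal B$.[^2]

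**Theorem 1** (Campi 2010) *Let $\mu$ have a density. For every $y(\cdot)$ and every $z\in[0,1]$, the ideal GEM algorithm satisfies*

$$\mu^N\{PE(\hat y_N)\le z\}=\sum_{i=k}^{N-1}\binom{N-1}{i}z^i(1-z)^{N-1-i}.\tag{1}$$

*The real GEM algorithm satisfies (1) with $\ge$ in place of $=$.*

The sum in (1) is the $Beta(k,N-k)$ distribution function, although we never use this fact. The theorem is proved in Sect. 4, after some remarks.

[^1]: For completeness, we check that the algorithm is well defined. Point 2 is feasible, with $b=0$ and $A$ a large multiple of $I$. The feasible matrices $A$ form a closed set, the projection of a polyhedron intersected with $\{A\succeq0\}$, on which the trace has compact sublevel sets. So the least trace is attained. The least $\|b\|$ is then attained on a compact set, where the remaining criteria select one pair. If there are constraints, one holds with equality, since otherwise $t\theta$ would be feasible and better for some $t<1$. Thus a new base is available when needed. Almost surely its index is in $P$, by (G2) in Sect. 4, and the next stage deletes it, so the algorithm stops. For fixed labels the constructions are semi-algebraic in the instances, so the events we consider are measurable.

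[^2]: The original definition exempts some training instances from this change. These finitely many points do not affect $PE(\hat y_N)$ when $\mu$ has a density.

## 3 Remarks on the proof

(i) *Comparison with earlier proofs.* The table shows how each argument handles the four tasks involved.

| Task | Campi (2010) | Calafiore (2026) | Sect. 4 |
|---|---|---|---|
| $Q$ has $k$ elements | Helly's theorem and a null-set argument | a hypothesis, to be verified for GEM | a dimension count |
| Errors are linked to $Q$ | compression and reconstruction maps, an equivalence of three classes of pairs of sets, and inspection of GEM | two axioms, to be verified for GEM | one comparison of two runs |
| Moments | evaluated by counting subsets | evaluated by counting subsets | never evaluated |
| Formula (1) | Beta moments and the beta-binomial identity | Beta moments and the beta-binomial identity | read off from $y\equiv0$ |

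Both earlier papers prove abstract theorems of wider scope, and Calafiore's also covers selected sets of random size. The saving claimed here concerns a complete proof of Theorem 1. In particular, we never need to show that the classifier can be rebuilt from the examples in $Q$.

(ii) *The facts that are used.* We rely on two textbook results. The zero set of a nonzero real polynomial has Lebesgue measure zero. A distribution on $[0,1]$ is determined by its moments, because polynomials are uniformly dense in the continuous functions on $[0,1]$. The second fact is also used in both earlier proofs.

(iii) *Random labels.* Campi (2010, Sect. 3(vi)) notes that the theorem extends to labels that are not a function of $x$. Our proof covers this case. Read $y(x_B)$ as the label of the base example, and count every example with $x\in\mathcal B$ as an error of the ideal classifier. Lemmas 1 and 2 use only that the examples are independent and identically distributed and that the instances have a density. The comparison with $y\equiv0$ is therefore unchanged.

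## 4 Proof of Theorem 1

Since the examples are independent and $\mu$ has a density, we have:

**(Z)** A nonzero polynomial determined by the examples other than the $i$-th almost surely does not vanish at $x_i$.

We apply (Z) to all of the finitely many choices of indexes and of family at once. Its consequences then hold also for the choices that the algorithm makes from the data. Discarding null events, as we do throughout, we obtain:

**(G1)** No two instances are at the same distance from a third.

**(G2)** The boundary of a region contains no instance other than those that gave constraints in its construction.

For (G2), note that the polynomial $q_\theta-1$ is determined by the family, the base and the constraining instances, and that it equals $-1$ at the base.

We also record when $P$ is emptied:

**(S)** Stage $j$ empties $P$ if and only if $\mathcal R_j=\mathbb R^d$.

Indeed, an index that gives a constraint at stage $j$ is not deleted at that stage. So $P$ is emptied only if there are no constraints, and then $\theta=0$ and $\mathcal R_j=\mathbb R^d$. The converse is clear.

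Fix $M>N$. Call examples $1,\ldots,N$ the *training* examples and examples $N+1,\ldots,M$ the *test* examples. The *short run* of the ideal algorithm uses the training examples and returns $\hat y_N$. The *long run* uses all $M$ examples, with the same $k$. Let $Q_M$ be the final set $Q$ of the long run.

**Lemma 1** *$Q_M$ is uniformly distributed over the $k$-element subsets of $\{2,\ldots,M\}$.*

*Proof* Fix a family, a base and $D+1$ other instances. The polynomials $q_\theta-c$, with $\theta$ in the span of the family and $c\in\mathbb R$, form a vector space of dimension $D+1$. Impose vanishing at the $D+1$ instances, one at a time. As long as a nonzero polynomial remains, (Z) shows that the next condition lowers the dimension. Hence only the zero polynomial vanishes at all of them. Since $q_\theta-1$ is nonzero, a stage has at most $D$ active instances.

By point 1, $|Q|$ therefore never exceeds $k$. The stages end either with $|Q|=k$, or with $P$ empty, in which case the ball brings $|Q|$ to $k$.

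By (G1), no tie between distances has to be broken, so renumbering examples $2,\ldots,M$ merely renumbers $Q_M$. Renumbering preserves the distribution of the sample, so all $k$-element subsets are equally likely. $\square$

**Lemma 2** *Almost surely, $\hat y_N$ errs on no test example if and only if $Q_M\subseteq\{2,\ldots,N\}$.*

*Proof* Say that stage $j$ of the short run *errs* if some test instance lies in $\mathcal R_j$, lies in no earlier region, and has a label different from $\ell_j$. The real classifier makes a test error exactly when some stage errs.

Suppose that the two runs enter stage $j$ with the same earlier regions, the same base and the same $Q$, as they do for $j=1$. They select the same family. The long run solves the problem of the short run with one extra constraint for each test instance that is outside the earlier regions and has a label different from $\ell_j$. Thus the short run's solution $\theta$ violates an extra constraint exactly when stage $j$ errs.

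(a) *Stage $j$ does not err.* Then $\theta$ is feasible, and hence best, for the long run too. The two runs build the same region, and by (G2) no test instance is active. By (S), both runs empty $P$ or neither does. So they either both pass to point 4 with the same $Q$, or both enter stage $j+1$ with the same base and the same $Q$.

(b) *Stage $j$ errs.* The long run's solution $\theta'$ differs from $\theta$ and is feasible for the short run, so $\theta$ is better than $\theta'$. For $0<t\le1$, the pair

$$\theta_t=t\theta+(1-t)\theta'$$

belongs to the family and satisfies the training constraints. It is also better than $\theta'$. Indeed, by convexity its value is smaller at the first criterion on which $\theta$ and $\theta'$ differ, and no larger at the earlier ones.

If all the extra constraints were strict at $\theta'$, then $\theta_t$ would satisfy them for small $t$, contradicting the optimality of $\theta'$. So one of them holds with equality. Its test index stays in $P$ at this stage and is added to $Q$, from which nothing is ever removed.

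Now suppose that some stage errs. By (a), the runs agree until they enter the first such stage, and by (b), $Q_M$ contains a test index. The ideal classifier errs wherever the real one does, so both statements in the lemma are false.

Suppose instead that no stage errs. By (a), the runs reach point 4 with the same $Q\subseteq\{2,\ldots,N\}$, and both construct a ball or neither does. If neither does, both statements in the lemma are true. If both do, $\hat y_N$ makes a test error exactly when a test instance lies in the short run's ball $\mathcal B$. By (G1), this happens exactly when a test instance is among the $k-|Q|$ nearest instances that the long run adds to $Q$. $\square$

*Proof of Theorem 1* Consider the ideal algorithm. Given the training examples, the test examples are misclassified independently, each with probability $PE(\hat y_N)$. Therefore

$$
\begin{aligned}
E\big[(1-PE(\hat y_N))^{M-N}\big]
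&=\mu^M\{\hat y_N\text{ errs on no test example}\}\\
&=[\text{by Lemma 2}]\\
&=\mu^M\big\{Q_M\subseteq\{2,\ldots,N\}\big\}.
\end{aligned}\tag{2}
$$

By Lemma 1, the last probability depends only on $k$, $N$ and $M$. Since $M>N$ is arbitrary, all moments of $1-PE(\hat y_N)$ are universal, and hence so is the distribution of $PE(\hat y_N)$.

It thus suffices to prove (1) when $\mu$ is the standard Gaussian and $y\equiv0$. The first stage then has no constraints. It labels all of $\mathbb R^d$ correctly and empties $P$, leaving $Q=\emptyset$. So $PE(\hat y_N)=\mu(\mathcal B)$, where $\mathcal B$ is centered at $x_1$ and reaches the $k$-th nearest of $x_2,\ldots,x_N$.

Fix $z\in(0,1)$ and condition on $x_1$. The mass of a ball centered at $x_1$ increases continuously and strictly with its radius. Let $\mathcal C$ be the closed ball of mass $z$ with this center. Then

$$PE(\hat y_N)\le z\iff\mathcal B\subseteq\mathcal C\iff\text{at least $k$ of }x_2,\ldots,x_N\text{ lie in }\mathcal C.$$

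These $N-1$ instances fall in $\mathcal C$ independently, each with probability $z$, which gives (1). The case $z=0$ follows by right continuity, and $z=1$ is trivial.

Finally, every error of the real classifier is an error of the ideal classifier trained on the same examples. This gives the inequality for the real algorithm. $\square$
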